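\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Pp}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\LL}{{\mathbb L}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{{\bf 1}}

\begin{document}
\title{Two-sample U-statistics for $\alpha$-dependent sequences: how rough can the kernel be?}
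\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dedecker and Sauli\`ere proved the central limit theorem for the Mann-Whitney statistic of two independent, stationary, 2-ergodic sequences with summable $\alpha$-dependence coefficients. We show that, for a convex gauge $\Phi$, their theorem extends to all kernels of bounded $\Phi$-variation in each variable if and only if $\int_0^1 u\,du/\Phi(u)<\infty$. Thus bounded $p$-variation is enough for $p<2$, and there is a counterexample with a $1/2$-H\"older kernel. Behind this lies a characterization, for an arbitrary marginal law, of the square integrable functions that satisfy the central limit theorem along every such sequence. We construct a counterexample for each function outside the class. We also identify the corresponding class for summable $\beta$-dependence coefficients; for the uniform marginal it is strictly larger.
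\end{abstract}

\section{Introduction and main results}

Consider two independent, strictly stationary, real sequences ${\bf X}=(X_i)_{i\in\Z}$ and ${\bf Y}=(Y_i)_{i\in\Z}$, with marginal laws $\mu$ and $\nu$. For a Borel kernel $h\in\LL^2(\mu\otimes\nu)$ and $m=m_n$, put
$$
U_n=U_{n,m}=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m h(X_i,Y_j)\,,
$$
and write $h_1(x)=\int h(x,y)\nu(dy)$, $h_2(y)=\int h(x,y)\mu(dx)$ and $\theta=\mu(h_1)$.

The kernel $\one_{x<y}$ gives the Mann-Whitney statistic. Dedecker and Sauli\`ere \cite{DS} proved its asymptotic normality under a dependence condition that tests the future on half-lines only, and that therefore covers many non-mixing processes. In their Remark 1.1 they observe that a general kernel will need some regularity, and they suggest bounded variation in each variable as a sufficient condition. Our purpose is to find the point where such extensions stop. We use the following coefficients.

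\begin{Definition}
Let $\F_i=\sigma(X_t,t\le i)$ and $\chi_x=\one_{(-\infty,x]}-\mu((-\infty,x])$. For $k\ge0$, set
$$
\alpha_{1,\bf X}(k)=\sup_x\big\|\E(\chi_x(X_k)|\F_0)\big\|_1\,,\qquad
\beta_{1,\bf X}(k)=\Big\|\sup_x|\E(\chi_x(X_k)|\F_0)|\Big\|_1\,,
$$
where regular conditional laws are used. With
$$
\Gamma_{i,j}(x,y)=\E(\chi_x(X_i)\chi_y(X_j)|\F_0)-\E(\chi_x(X_i)\chi_y(X_j))\,,
$$
set also
\begin{align*}
\alpha_{2,\bf X}(k)&=\alpha_{1,\bf X}(k)\vee\sup_{j\ge i\ge k}\sup_{x,y}\|\Gamma_{i,j}(x,y)\|_1\,,\\
\beta_{2,\bf X}(k)&=\beta_{1,\bf X}(k)\vee\sup_{j\ge i\ge k}\Big\|\sup_{x,y}|\Gamma_{i,j}(x,y)|\Big\|_1\,.
\end{align*}
\end{Definition}

The four sequences are non-increasing; $\alpha_1$ is the smallest and $\beta_2$ the largest. As in \cite{DS}, $\bf X$ is called 2-ergodic if $n^{-1}\sum_{i=1}^ng(X_i,X_{i+k})$ has a constant almost sure limit for each $k\ge0$ and each bounded Borel $g$. The assumptions of Theorem 1.1 in \cite{DS} are:
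\begin{equation}\label{H}
\begin{gathered}
\text{$\bf X$ and $\bf Y$ are independent, stationary and 2-ergodic,}\\
\sum_{k\ge1}\big(\alpha_{1,\bf X}(k)+\alpha_{1,\bf Y}(k)\big)<\infty\,,\qquad \frac n{m_n}\to c\in[0,\infty)\,.
\end{gathered}
\end{equation}
Let $S_n(f)=\sum_{i=1}^n(f(X_i)-\mu(f))$ and $\sigma^2_{\bf X}(f)=\lim_n n^{-1}\Var(S_n(f))$. For a general kernel, the corresponding conclusion is that $\sigma_{\bf X}^2(h_1)$ and $\sigma_{\bf Y}^2(h_2)$ exist, are finite, and that
\begin{equation}\label{CLT}
\sqrt n\,(U_n-\theta)\longrightarrow{\mathcal N}\big(0,\sigma^2_{\bf X}(h_1)+c\,\sigma^2_{\bf Y}(h_2)\big)\quad\text{in distribution.}
\end{equation}

\begin{Definition}
A gauge is a convex, strictly increasing function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$. The $\Phi$-variation $V_\Phi(g)$ of $g:\R\to\R$ is the supremum of $\sum_i\Phi(|g(x_{i+1})-g(x_i)|)$ over finite increasing sequences $(x_i)$. We denote by $\cK_\Phi$ the set of Borel kernels such that
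$$
\sup_yV_\Phi(h(\cdot,y))+\sup_xV_\Phi(h(x,\cdot))<\infty\,.
$$
These kernels are bounded. For $\Phi(u)=u^p$, $p\geq 1$, we write $V_p$ and $\cK_p$.
\end{Definition}

\begin{Theorem}\label{Tker}
Let $\Phi$ be a gauge, and consider the condition
\begin{equation}\label{int}
\int_0^1\frac u{\Phi(u)}\,du<\infty\,.
\end{equation}
\begin{enumerate}
\item If \eqref{int} holds, then \eqref{H} implies \eqref{CLT} for every $h\in\cK_\Phi$.
\item If \eqref{int} fails, there is a kernel $h\in\cK_\Phi$, with modulus of continuity at most $\Phi^{-1}$ in each variable, and a stationary ergodic sequence $\bf X$, with uniform marginal on $[0,1]$ and $\sum_k\beta_{2,\bf X}(k)<\infty$, having the following property. If $\bf Y$ is an independent copy of $\bf X$, then $\sqrt n\,|U_n-\theta|\to\infty$ in probability, for any choice of $(m_n)$.
\end{enumerate}
\end{Theorem}

In particular, the theorem of \cite{DS} extends to $\cK_p$ exactly when $p<2$. We shall derive Theorem \ref{Tker} from a criterion that decides the case of each individual function. It is expressed through one-sided approximation.

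\begin{Definition}
Let $\cM$ be the set of non-decreasing functions from $\R$ to $[0,1]$. For $\varphi\in\cM$, let $\Lip_L(\varphi)$ be the set of functions $g$ with $|g(x)-g(y)|\le L|\varphi(x)-\varphi(y)|$ for all $x,y$. For $f\in\LL^2(\mu)$, put
$$
e_f(L,\varphi)=\inf\big\{\mu(g^+-g^-):\ g^\pm\in\Lip_L(\varphi),\ g^-\le f\le g^+\ \mu\text{-a.e.}\big\}\,,
$$
with $\inf\emptyset=\infty$. The classes $\cA(\mu)\subset\cB(\mu)$ are defined by
$$
f\in\cA(\mu)\iff\inf_{\varphi\in\cM}\sum_{L=1}^\infty e_f(L,\varphi)<\infty\,,\qquad
f\in\cB(\mu)\iff\sum_{L=1}^\infty\inf_{\varphi\in\cM}e_f(L,\varphi)<\infty\,.
$$
\end{Definition}

The union of the sets $\Lip_L(\varphi)$ over $\varphi$ consists of the functions of total variation at most $L$. So $\cB(\mu)$ asks for brackets of variation $O(L)$ whose widths are summable in $L$, and $\cA(\mu)$ asks in addition that a single monotone function control all the brackets.

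\begin{Theorem}\label{Tchar}
Let $\mu$ be any probability measure on $\R$, and let $f\in\LL^2(\mu)$.
\begin{enumerate}
\item Suppose that $f\in\cA(\mu)$. For every stationary 2-ergodic $\bf X$ with marginal $\mu$ and $\sum_k\alpha_{1,\bf X}(k)<\infty$, the limit $\sigma_{\bf X}^2(f)$ exists and is finite, and $S_n(f)/\sqrt n$ converges in distribution to ${\mathcal N}(0,\sigma^2_{\bf X}(f))$.
\item Suppose that $f\notin\cA(\mu)$. There is a stationary ergodic $\bf X$ with marginal $\mu$ and $\sum_k\alpha_{2,\bf X}(k)<\infty$ such that
\begin{equation}\label{spread}
\lim_{n\to\infty}\sup_{z\in\R}\Pp\big(|S_n(f)-z|\le R\sqrt n\big)=0\quad\text{for every $R>0$.}
\end{equation}
\end{enumerate}
Both items remain true when $\cA,\alpha_1,\alpha_2$ are replaced by $\cB,\beta_1,\beta_2$.
\end{Theorem}

For $f$ of bounded variation, Item 1 is known. It follows from the criterion of Dedecker and Rio \cite{DR} and the covariance inequalities of Dedecker and Prieur \cite{DP1}. The extensions in \cite{DP3} and \cite{DGM} concern unbounded functions built from monotone pieces, under faster rates of decay. The counterexamples of Doukhan, Massart and Rio \cite{DMR} and of Bradley \cite{Br} show that the balance between the tail of $f$ and the strong mixing rate is sharp. They do not bear on bounded functions under summable coefficients, where the only possible obstruction is oscillation. To our knowledge, no necessary and sufficient condition on $f$ was available.

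\begin{Remark}
For absolutely regular data, two-sample U-statistics can be treated without any smoothness of the kernel \cite{DGS}. For functionals of such data, Dehling and Fried \cite{DF} use a continuity condition on the kernel together with approximation rates. In the present setting, inequality \eqref{jensen} below and the theorem of Maxwell and Woodroofe \cite{MW} give the central limit theorem for $S_n(f)$ when $V_2(f)<\infty$, $\bf X$ is ergodic, and $\sum_k\sqrt{\alpha_{1,\bf X}(k)/k}<\infty$. This last condition is strictly stronger than summability, and the proof of Theorem \ref{Tker} shows that summability cannot replace it.
\end{Remark}

\section{The degenerate part, and the case of a given kernel}

Let $h_0(x,y)=h(x,y)-h_1(x)-h_2(y)+\theta$, and let $R_n$ be the U-statistic with kernel $h_0$. Hoeffding's decomposition reads
\begin{equation}\label{Hoef}
U_n-\theta=\frac1n\sum_{i=1}^n(h_1(X_i)-\theta)+\frac1m\sum_{j=1}^m(h_2(Y_j)-\theta)+R_n\,.
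\end{equation}
The term $R_n$ has its own threshold. Here the exponent $2$ is allowed, and nothing rougher is.

\begin{Proposition}\label{Pdeg}
\leavevmode
\begin{enumerate}
\item Let $h\in\cK_2$, and let $\bf X$, $\bf Y$ be independent and stationary, with $\alpha_{1,\bf X}(k)+\alpha_{1,\bf Y}(k)=o(1/k)$. If $n=O(m_n)$, then $\sqrt n\,\|R_n\|_2\to0$. This applies in particular under \eqref{H}.
\item Let $\Phi$ be a gauge with $\liminf_{u\to0}\Phi(u)/u^2=0$. There are two independent copies $\bf X$, $\bf Y$ of a stationary ergodic sequence, with uniform marginal and $\sum_k\beta_{2,\bf X}(k)<\infty$, and a kernel $h\in\cK_\Phi$ with $h_1=h_2=0$, such that $\sqrt n\,U_{n,n}$ is not tight.
\end{enumerate}
\end{Proposition}

Within $\cK_2$, the question is then settled kernel by kernel.

\begin{Corollary}\label{Cor}
Fix $\mu$, $\nu$ and $h\in\cK_2$. The conclusion \eqref{CLT} holds for all $\bf X$, $\bf Y$, $(m_n)$ satisfying \eqref{H} with these marginals if and only if $h_1\in\cA(\mu)$ and $h_2\in\cA(\nu)$. The ``only if'' part is valid for every $h\in\LL^2(\mu\otimes\nu)$.
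\end{Corollary}

\section{Summable $\alpha$ versus summable $\beta$}

In the examples of \cite{DS}, the coefficients $\alpha_2$ and $\beta_2$ have the same order. The two summability conditions nevertheless yield different central limit theorems, already for indicator functions. Let $\lambda$ be the uniform law on $[0,1]$. Given positive integers $N_i$, cut $J_i=[2^{-i},2^{1-i})$ into $2N_i$ intervals of equal length, closed on the left and open on the right. Let $A$ be the union, over $i\ge1$, of the first, third, fifth, \dots\ intervals of $J_i$.

\begin{Proposition}\label{Psep}
Let $t_i=2^{-i}N_i$. Then $\one_A\in\cA(\lambda)$ if and only if $\sum_i\sqrt{t_i}<\infty$. If $\sum_it_i<\infty$, then $\one_A\in\cB(\lambda)$.
\end{Proposition}

\begin{Remark}
Take $N_i=\lceil2^i/i^2\rceil$, and consider stationary ergodic sequences with marginal $\lambda$. The number of visits to $A$ satisfies the central limit theorem whenever $\sum\beta_{1,\bf X}(k)<\infty$, but it satisfies \eqref{spread} for some sequence with $\sum\alpha_{2,\bf X}(k)<\infty$. With $N_i=\lceil2^i/i^3\rceil$, one gets a member of $\cA(\lambda)$ whose $\Phi$-variation is infinite for every gauge.
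\end{Remark}

\section{Proofs}

We begin with an elementary observation. Let $\mu_k$ be the conditional law of $X_k$ given $\F_0$, and let $Q_k$, $Q$ be the quantile functions of $\mu_k$, $\mu$. For $\varphi\in\cM$, put
$$
W_k(\varphi)=\int_0^1|\varphi(Q_k(t))-\varphi(Q(t))|\,dt=\int_0^1|\mu_k(\varphi\le s)-\mu(\varphi\le s)|\,ds\,.
$$
The equality holds by Fubini's theorem, because $\varphi\circ Q_k$ and $\varphi\circ Q$ are non-decreasing. Each set $\{\varphi\le s\}$ is a half-line (open, closed or trivial), whence
\begin{equation}\label{W}
\E(W_k(\varphi))\le\alpha_{1,\bf X}(k)\qquad\text{and}\qquad W_k(\varphi)\le\sup_x|\mu_k(\chi_x)|\,.
\end{equation}
Clearly $|\mu_k(g)-\mu(g)|\le LW_k(\varphi)$ for $g\in\Lip_L(\varphi)$.

If $V_\Phi(g)\le1$, let $\varphi(x)$ be the $\Phi$-variation of $g$ on $(-\infty,x]$. Then $\varphi\in\cM$ and
\begin{equation}\label{control}
\Phi(|g(x)-g(y)|)\le|\varphi(x)-\varphi(y)|\,.
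\end{equation}
Jensen's inequality gives $\Phi(|\mu_k(g)-\mu(g)|)\le W_k(\varphi)$, and so
\begin{equation}\label{jensen}
\E\,\Phi\big(|\E(g(X_k)|\F_0)-\mu(g)|\big)\le\alpha_{1,\bf X}(k)\qquad\text{if $V_\Phi(g)\le1$.}
\end{equation}

\subsection{Proof of Theorem \ref{Tchar}, Item 1}

Both versions of Item 1 come from the next proposition.

\begin{Proposition}\label{Pproj}
Let $\bf X$ be stationary and 2-ergodic, let $f\in\LL^\infty(\mu)$, and set $Z_k=f(X_k)-\mu(f)$. Suppose that
\begin{equation}\label{proj}
|\E(Z_k|\F_0)|\le e_j+2^jW_k\quad\text{a.s., for all $j\ge0$, $k\ge1$,}
\end{equation}
where the numbers $e_j\ge0$ satisfy $\sum_j2^je_j<\infty$, and the variables $W_k\ge0$ satisfy $\E(W_k)\le a_k$ for a non-increasing summable sequence $(a_k)$. Then $\sigma^2_{\bf X}(f)$ exists and is finite, and $S_n(f)/\sqrt n$ converges in distribution to ${\mathcal N}(0,\sigma^2_{\bf X}(f))$.
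\end{Proposition}

We first deduce Item 1. A function $f\in\cB(\mu)$ is essentially bounded. Since $e_f(L,\varphi)$ is non-increasing in $L$, there are $\varphi_j\in\cM$ and brackets $g_j^\pm\in\Lip_{2^j}(\varphi_j)$ whose widths $e_j=\mu(g_j^+-g_j^-)$ satisfy $\sum_j2^je_j<\infty$. As $g_j^-(X_k)\le f(X_k)\le g_j^+(X_k)$ almost surely,
$$
|\E(Z_k|\F_0)|\le e_j+2^jW_k(\varphi_j)\,.
$$
By \eqref{W}, condition \eqref{proj} holds with $W_k=\sup_x|\mu_k(\chi_x)|$ and $a_k=\beta_{1,\bf X}(k)$. If $f\in\cA(\mu)$, all the $\varphi_j$ can be taken equal to one $\varphi$, and \eqref{proj} holds with $W_k=W_k(\varphi)$ and $a_k=\alpha_{1,\bf X}(k)$.

For the proof of the proposition we need an inequality of Hsu-Robbins type \cite{HR}.

\begin{Lemma}\label{LHR}
Let $(d_i)$ be a stationary sequence of square integrable martingale differences with respect to a stationary filtration $(\F_i)$, and let $M_N^*=\max_{n\le N}|d_1+\dots+d_n|$. There is a universal constant $\kappa$ such that, for $y>0$,
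$$
\sum_{\ell\ge0}2^\ell\,\Pp\big(M^*_{2^\ell}>y2^\ell\big)\le\kappa\,\frac{\E(d_0^2)}{y^2}\,.
$$
\end{Lemma}

\begin{proof}
Let $v_i=d_i^2+\E(d_i^2|\F_{i-1})$, and $v(I)=\sum_{i\in I}v_i$ for a set $I$ of integers. We claim that, for $t>0$,
\begin{equation}\label{CZ}
\sum_{\ell\ge0}2^\ell\,\Pp\big(v([1,2^\ell])>t4^\ell\big)\le\frac{2\,\E(v_0)}t\,.
\end{equation}
This is a Calder\'on-Zygmund argument. Call a dyadic block $I$ of $\{1,\dots,2^K\}$ heavy if $v(I)>t|I|^2$. The maximal heavy blocks are disjoint, and every heavy block lies in one of them. The squared lengths of all the dyadic blocks contained in a dyadic block $I$ add up to at most $|I|^2(1+\frac12+\frac14+\cdots)$. Hence
$$
\sum_{I\text{ heavy}}|I|^2\le2\sum_{I\text{ maximal heavy}}|I|^2\le\frac2t\,v([1,2^K])\,.
$$
There are $2^{K-\ell}$ blocks of length $2^\ell$. Taking expectations and using stationarity, we get
$$
\sum_{\ell=0}^K2^{K-\ell}\,4^\ell\,\Pp\big(v([1,2^\ell])>t4^\ell\big)\le\frac2t\,2^K\,\E(v_0)\,,
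$$
and \eqref{CZ} follows.

Burkholder's distribution function inequality \cite[Section 21]{Bu} states that, for $0<\delta<1$ and $x>0$,
$$
\Pp\Big(M_N^*>2x,\ \max_{i\le N}|d_i|\le\delta x,\ \sum_{i=1}^N\E(d_i^2|\F_{i-1})\le\delta^2x^2\Big)\le\frac{\delta^2}{(1-\delta)^2}\,\Pp(M_N^*>x)\,.
$$
With $\delta=1/4$, it gives $\Pp(M_N^*>x)\le\frac19\Pp(M_N^*>x/2)+\Pp(v([1,N])>x^2/64)$. By iteration,
$$
\Pp(M_N^*>x)\le\sum_{j\ge0}9^{-j}\,\Pp\big(v([1,N])>4^{-j}x^2/64\big)\,.
$$
Take $N=2^\ell$, $x=y2^\ell$, and apply \eqref{CZ} with $t=4^{-j}y^2/64$. Since $\E(v_0)=2\E(d_0^2)$, the lemma holds with $\kappa=256\sum_{j\geq 0}(4/9)^j$.
\end{proof}

\begin{Remark}
Giraudo \cite[Theorem 2.2]{Gi} proves the convergence of the series of Lemma \ref{LHR} when $\E(d_0^2\log^+|d_0|)<\infty$. Lemma 2.5 and Proposition 2.6 of the version cited assert that the logarithm cannot be removed for stationary sequences. For the exponents considered here, those two assertions are incompatible with \eqref{CZ} and Lemma \ref{LHR}. For this reason we have written out the proof in detail.
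\end{Remark}

\begin{proof}[Proof of Proposition \ref{Pproj}]
We may assume that $Z_0\neq0$. Put $e_j=\|Z_0\|_\infty$ for $j<0$. Then \eqref{proj} holds for all $j\in\Z$, and $B=\sum_{j\in\Z}2^je_j$ is finite and positive. Let $P_i=\E(\cdot|\F_i)-\E(\cdot|\F_{i-1})$.

\smallskip
\emph{Step 1. The series $\sum_{k\ge0}P_0Z_k$ converges in $\LL^2$.} Fix integers $2^r\le k_1\le k_2$, and let $d_i=\sum_{k=k_1}^{k_2}P_iZ_{i+k}$ and $\sigma^2=\E(d_0^2)$. With $I_\ell=[k_1,k_2]\cap[2^\ell,2^{\ell+1})$, stationarity gives
$$
\sigma^2=\sum_{k=k_1}^{k_2}\E(d_0Z_k)=\sum_{\ell\ge r}\sum_{k\in I_\ell}\E(d_{2^\ell-k}Z_{2^\ell})\le\sum_{\ell\ge r}2^\ell\,\E\big(\bar d_\ell\,|\E(Z_{2^\ell}|\F_0)|\big)\,,
$$
where $\bar d_\ell=2^{-\ell}|\sum_{k\in I_\ell}d_{2^\ell-k}|$. We have used that the indices $2^\ell-k$ are non-positive. The sum defining $\bar d_\ell$ has at most $2^\ell$ consecutive terms, so Lemma \ref{LHR} yields $\sum_\ell2^\ell\Pp(\bar d_\ell>y)\le\kappa\sigma^2/y^2$.

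Let $t>0$. On the event $\{t2^{-j-1}<\bar d_\ell\le t2^{-j}\}$, $j\in\Z$, we use \eqref{proj} with this $j$, and obtain $\bar d_\ell\,|\E(Z_{2^\ell}|\F_0)|\le t2^{-j}e_j+tW_{2^\ell}$. Therefore
$$
\sigma^2\le t\sum_{\ell\ge r}2^\ell a_{2^\ell}+\sum_{j\in\Z}t2^{-j}e_j\,\frac{\kappa\sigma^24^{j+1}}{t^2}
=t\sum_{\ell\ge r}2^\ell a_{2^\ell}+\frac{4\kappa B}t\,\sigma^2\,.
$$
Since $\sigma$ is finite, the choice $t=8\kappa B$ gives $\sigma^2\le16\kappa B\sum_{\ell\ge r}2^\ell a_{2^\ell}$. The right-hand side tends to $0$ as $r\to\infty$, which is the Cauchy criterion.

\smallskip
\emph{Step 2. Martingale approximation.} We follow Heyde's method \cite{He}. Let $D_i=\sum_{k\ge0}P_iZ_{i+k}$. Since $e_j\le B2^{-j}$, optimizing \eqref{proj} over $j\in\Z$ gives $|\E(Z_k|\F_0)|\le3\sqrt{BW_k}$. Hence $\|\E(Z_k|\F_0)\|_2\le3\sqrt{Ba_k}=o(k^{-1/2})$, and $\|\E(S_n(f)|\F_0)\|_2=o(\sqrt n)$. By orthogonality and Step 1,
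\begin{equation}\label{mart}
\Big\|S_n(f)-\sum_{i=1}^nD_i\Big\|_2^2=\|\E(S_n(f)|\F_0)\|_2^2+\sum_{r=1}^n\Big\|\sum_{k\ge r}P_0Z_k\Big\|_2^2=o(n)\,.
\end{equation}
In particular, $\sigma^2_{\bf X}(f)=\E(D_0^2)$.

Let $\mathcal I$ be the invariant $\sigma$-field of $\bf X$. Up to null sets it is contained in every $\F_i$, so $\E(D_iD_j|{\mathcal I})=0$ for $i\ne j$. By \eqref{mart}, $\E(D_0^2|{\mathcal I})$ is then the limit in $\LL^1$ of $n^{-1}\E(S_n(f)^2|{\mathcal I})$. These variables are constant by 2-ergodicity. Thus $n^{-1}\sum_{i=1}^nD_i^2\to\E(D_0^2)$ almost surely, and we conclude by the martingale central limit theorem \cite[Theorem 3.2]{HH}.
\end{proof}

\subsection{Proof of Theorem \ref{Tchar}, Item 2}\label{Sconstr}

Let $\cP$ be the convex set of bounded Borel functions $\rho\ge-1$ with $\mu(\rho)=0$. For $\rho\in\LL^1(\mu)$, write $u[\rho](x)=\int_{(-\infty,x]}\rho\,d\mu$. The proof has three steps. Duality provides perturbations of $\mu$ that have a large effect on $f$ and a small effect on half-lines. We then describe a sequence whose conditional law undergoes rare and long perturbations. Finally we choose their frequencies and durations.

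\medskip
\emph{Step 1. Duality.}

\begin{Lemma}\label{Ldual}
Suppose that $f\notin\cA(\mu)$. For every $K\ge1$ there are $J\geq 0$ and $\rho_0,\dots,\rho_J\in\cP$ such that $|G|\ge K+C$, where
$$
G=\sum_{j=0}^J2^j\mu(f\rho_j)\,,\qquad C=\sup_x\sum_{j=0}^J4^j|u[\rho_j](x)|\,.
$$
If $f\notin\cB(\mu)$, the same is true with $C=\sum_{j=0}^J4^j\sup_x|u[\rho_j](x)|$.
\end{Lemma}

\begin{proof}
Assume that, for some $K$, we have $|G|\le K+C$ for all finite families. We show that $f\in\cA(\mu)$.

Fix $J$. Let ${\mathcal G}$ be the set of $g=(g_0,\dots,g_J)$ for which there is $\varphi\in\cM$ with $g_j\in\Lip_{2^j}(\varphi)$ and $g_j(0)=0$ for all $j$. This set is convex, because the functions $\varphi$ are non-decreasing. By Helly's selection theorem and dominated convergence, its image in $\LL^1(\mu)^{J+1}$ is compact. The function
$$
\Lambda(g,\rho)=\sum_{j=0}^J2^j\mu((f-g_j)\rho_j)\,,\qquad g\in{\mathcal G},\ \rho\in\cP^{J+1},
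$$
is affine in each argument and continuous in $g$. Under these conditions the minimax theorem \cite[Theorem 2]{Fan} gives $\min_g\sup_\rho\Lambda=\sup_\rho\min_g\Lambda$.

Given $\rho$ and $x$, take $\varphi=\one_{(x,\infty)}$ and, up to an additive constant, $g_j=2^j\,\mathrm{sign}(u[\rho_j](x))\one_{(-\infty,x]}$. Then $\Lambda(g,\rho)=G-\sum_j4^j|u[\rho_j](x)|$, so that $\min_g\Lambda\le G-C\le K$. Consequently there is $g\in{\mathcal G}$ with $\sup_\rho\Lambda(g,\rho)\le K$.

For any integrable $\psi$ we have $\sup_{\rho\in\cP}\mu(\psi\rho)=\operatorname{ess\,sup}\psi-\mu(\psi)$. The functions $g_j^+=g_j+\operatorname{ess\,sup}(f-g_j)$ are therefore finite, they satisfy $g_j^+\ge f$ a.e., and
$$
\sum_{j=0}^J2^j\mu(g_j^+-f)\le K\,.
$$
In particular $|g_j^+|\le|\mu(f)|+K+2^j$, uniformly in $J$. Let $J\to\infty$. By Helly's theorem and a diagonal extraction, we obtain $\varphi^+\in\cM$ and an infinite sequence $g_j^+\in\Lip_{2^j}(\varphi^+)$ with $g_j^+\ge f$ a.e. and $\sum_{j\ge0}2^j\mu(g_j^+-f)\le K$.

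The same argument for $-f$ gives $\varphi^-$ and lower brackets. With $\varphi=(\varphi^++\varphi^-)/2$, we get $\sum_{j\ge0}2^je_f(2^{j+1},\varphi)\le2K$. Also $e_f(1,\varphi)<\infty$, since $f$ is essentially bounded. Hence $f\in\cA(\mu)$.

For the second statement, allow each $g_j$ to have its own $\varphi_j$. The point $x$ may then depend on $j$, and the rest of the argument is unchanged.
\end{proof}

\emph{Step 2. A general construction.} As is customary in counterexamples to the central limit theorem, we superpose independent components. A component is specified by an integer $T$, a finite set of non-zero labels $w$, positive numbers $p_w$, and functions $\rho_{w,a}\in\cP$, $a\ge0$, which vanish for $a\ge T$. We require
\begin{equation}\label{rare}
\bar p\,T\,D\le\frac12\,,\qquad\text{where }\ \bar p=\sum_wp_w\,,\quad D=1\vee\max_{w,a}\sup|\rho_{w,a}|\,.
\end{equation}
Let $(\xi_t)_{t\in\Z}$ be iid, with $\Pp(\xi_t=w)=p_w$ and $\Pp(\xi_t=0)=1-\bar p$. Let $(\eta_t)_{t\in\Z}$ be iid uniform on $\{0,1\}$, independent of $(\xi_t)$. We call the pairs $(\xi_t,\eta_t)$ the marks. With $\tau(i)=\max\{t\le i:\xi_t\ne0\}$, define the random function
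$$
r_i=\eta_{\tau(i)}\,\rho_{\xi_{\tau(i)},\,i-\tau(i)}\,.
$$
It depends only on the marks at times $i-T+1,\dots,i$. By \eqref{rare}, $\E|r_i(x)|\le1/2$ for all $x$. Put
$$
A(k)=\sup_x\sum_wp_w\sum_{a\ge k}|u[\rho_{w,a}](x)|\,,\qquad B(k)=\sum_wp_w\sum_{a\ge k}\sup_x|u[\rho_{w,a}](x)|\,.
$$

Now take independent components indexed by $s\ge1$, let $b_s=2^{-s-1}$, and set
$$
q_i=1+\sum_{s\ge1}b_s\big(r_i^s-\E(r_i^s)\big)\,.
$$
The series converges in $\LL^1(\mu)$, because elements of $\cP$ have norm at most $2$. Since $r_i^s-\E(r_i^s)\ge-3/2$ and $\sum_sb_s=1/2$, the function $q_i$ is a probability density with respect to $\mu$, and $\E(q_i)=1$. Let $X_i$ be the quantile function of $q_i\mu$ evaluated at $\upsilon_i$, where the $\upsilon_i$ are iid uniform and independent of the marks. Then $\bf X$ has marginal $\mu$. It is stationary and ergodic, being a factor of an iid sequence. We claim that, for $k\ge1$,
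\begin{equation}\label{coef}
\alpha_{2,\bf X}(k)\le6\sum_sb_sA_s(k)\,,\qquad\beta_{2,\bf X}(k)\le6\sum_sb_sB_s(k)\,.
\end{equation}

Let ${\mathcal H}\supset\F_0$ be generated by the marks and the $\upsilon_t$ at times $t\le0$. Define $q_i^*$ by replacing the marks at times $t\le0$ with an independent copy. Put $u_i=u[q_i-1]$ and $u_i^*=u[q_i^*-1]$. The sequence $(u_i^*)_{i\ge1}$ is independent of $\mathcal H$ and distributed as $(u_i)_{i\ge1}$. Given all the marks, the $X_i$ are independent. So for $j>i\ge1$,
\begin{align*}
\E(\chi_x(X_i)|{\mathcal H})&=\E(u_i(x)-u_i^*(x)|{\mathcal H})\,,\\
\E(\chi_x(X_i)\chi_y(X_j)|{\mathcal H})-\E(\chi_x(X_i)\chi_y(X_j))&=\E(u_i(x)u_j(y)-u_i^*(x)u_j^*(y)|{\mathcal H})\,.
\end{align*}
The replacement changes $r_i^s$ only if $\tau^s(i)\le0$, and $\Pp(\tau(i)=i-a,\ \xi_{i-a}=w)\le p_w$ in each component. Hence, for $i\ge k$,
$$
\sup_x\E|u_i(x)-u_i^*(x)|\le2\sum_sb_sA_s(k)\,,\qquad\E\sup_x|u_i(x)-u_i^*(x)|\le2\sum_sb_sB_s(k)\,.
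$$
As $|u_i|,|u_i^*|\le1$, this bounds the one-point coefficients with the constant $2$, and the terms $j>i$ with the constant $4$. For $j=i$, the function $\chi_x\chi_y$ is a constant plus a linear combination of $\chi_{x\wedge y},\chi_x,\chi_y$ with coefficients in $[-1,1]$. This gives the constant $6$, and proves \eqref{coef}.

\medskip
\emph{Step 3. Choice of the components.} For the $s$-th component, apply Lemma \ref{Ldual} with $K=8^s$, so that $|G|\ge8^s$ and $C\le|G|$. Let $N\ge J+1$ be an integer. The labels are $w=N+1,\dots,2N$, and
$$
p_w=\frac{4^{-w}}{N|G|}\,,\qquad\rho_{w,a}=\rho_j\quad\text{if }2^{w+j}\le a<2^{w+j+1},\ 0\le j\le J\,.
$$
For the other values of $a$ we set $\rho_{w,a}=0$, and we take $T=2^{2N+J+1}$. Since $\bar pT\le2^{J+1}/N$ and $D$ does not depend on $N$, we can fix $N$ so that \eqref{rare} holds.

For $k\ge T$ we have $A_s(k)=0$, while for $1\le k<T$,
$$
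A_s(k)\le\frac1{N|G|}\sup_x\sum_{j=0}^J2^j|u[\rho_j](x)|\sum_{w:\,2^{w+j+1}>k}2^{-w}\le\frac{4C}{N|G|k}\le\frac4{Nk}\,.
$$
Thus $\sum_{k\ge1}A_s(k)\le4(2N+J+1)/N\le12$, and $\sum_k\alpha_{2,\bf X}(k)<\infty$ by \eqref{coef}. If $f\notin\cB(\mu)$, the second statement of Lemma \ref{Ldual} gives the same bound for $B_s(k)$, and $\sum_k\beta_{2,\bf X}(k)<\infty$.

To prove \eqref{spread}, write
$$
S_n(f)=\sum_{i=1}^n\big(f(X_i)-\mu(fq_i)\big)+\sum_{s\ge1}b_s\Theta_n^s\,,\qquad\Theta_n^s=\sum_{i=1}^n\big(\mu(fr_i^s)-\E\,\mu(fr_i^s)\big)\,.
$$
The series converges in $\LL^1$, and its terms are independent. By conditional independence, the first sum has second moment at most $n\mu(f^2)$. For fixed $s$, the variables $\mu(fr_i^s)$ are bounded, stationary and $T$-dependent. So $\Theta_n^s/\sqrt n$ converges in distribution to ${\mathcal N}(0,\sigma_s^2)$, where $\sigma_s^2=\lim_nn^{-1}\Var(\Theta_n^s)$.

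Given $(\xi_t)$, the variable $\Theta_n^s$ is an affine function of the $\eta_t$. Suppose that $1\le t\le n-T$, $\xi_t=w$, and $\xi_{t+1}=\dots=\xi_{t+T-1}=0$. This event has probability at least $p_w/2$, and on it the coefficient of $\eta_t$ is $\sum_a\mu(f\rho_{w,a})=2^wG$. It follows that
$$
\sigma_s^2\ge\sum_w\frac{p_w}2\cdot\frac{4^wG^2}4=\frac{|G|}8\ge8^{s-1}\,,
$$
so that $b_s\sigma_s\to\infty$. Adding an independent variable does not increase the concentration function. Hence, for every $s$ and every $R'>0$,
$$
\limsup_{n\to\infty}\sup_z\Pp\big(|S_n(f)-z|\le R\sqrt n\big)\le\frac{\mu(f^2)}{R'^2}+\frac{R+R'}{b_s\sigma_s}\,.
$$
Letting $s\to\infty$ and then $R'\to\infty$, we obtain \eqref{spread}. \qed

\subsection{Proof of Proposition \ref{Pdeg}}\label{Sdeg}

\emph{Item 1.} By convexity $h_0\in\cK_2$, and after scaling we may assume that all its sections satisfy $V_2\le1$. Let $E_t$ be the conditional expectation given $\bf Y$ and $(X_i)_{i\le t}$, and $E_t'$ the conditional expectation given $\bf X$ and $(Y_j)_{j\le t}$. The two families commute, by independence. As in the proof of Proposition 4.1 of \cite{DS}, we freeze one sample at a time. By \eqref{jensen},
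\begin{equation}\label{freeze}
\|E_{i-k}h_0(X_i,Y_j)\|_2^2\le\alpha_{1,\bf X}(k)\,,\qquad\|E'_{j-k}h_0(X_i,Y_j)\|_2^2\le\alpha_{1,\bf Y}(k)\,.
\end{equation}

Let $L=\lceil\log_2(n\vee m)\rceil$ and $k_a=2^a-1$. Define the orthogonal projections $\Delta_{i,a}=E_{i-k_a}-E_{i-k_{a+1}}$ for $0\le a<L$, and $\Delta_{i,L}=E_{i-k_L}$. Define $\Delta'_{j,b}$ similarly. Then
$$
h_0(X_i,Y_j)=\sum_{a,b=0}^LH_{i,j}^{a,b}\,,\qquad H_{i,j}^{a,b}=\Delta_{i,a}\Delta'_{j,b}h_0(X_i,Y_j)\,.
$$
Let $\varepsilon_a=2^a(\alpha_{1,\bf X}(k_a)\vee\alpha_{1,\bf Y}(k_a))$, which tends to $0$. By \eqref{freeze}, $\|H_{i,j}^{a,b}\|_2^2\le\varepsilon_{a\vee b}2^{-(a\vee b)}$. For indices in $[1,n]\times[1,m]$, the variables $H_{i,j}^{a,b}$ and $H_{i',j'}^{a,b}$ are orthogonal as soon as $|i-i'|\ge2^a$ or $|j-j'|\ge2^b$. (The first case cannot occur for $a=L$, nor the second for $b=L$.) Therefore
$$
\Big\|\sum_{i=1}^n\sum_{j=1}^mH_{i,j}^{a,b}\Big\|_2^2\le4nm\,2^{a\wedge b}\varepsilon_{a\vee b}\,,
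$$
and
$$
\sqrt n\,\|R_n\|_2\le\frac2{\sqrt m}\sum_{a,b=0}^L\sqrt{2^{a\wedge b}\varepsilon_{a\vee b}}\le\frac{14}{\sqrt m}\sum_{a=0}^L\sqrt{2^a\varepsilon_a}=o\Big(\sqrt{\frac{n\vee m}m}\Big)=o(1)\,.
$$

\emph{Item 2.} With a view to Subsection \ref{Spoly}, we introduce a parameter $\gamma\ge1$; here $\gamma=1$. The function $\omega=\Phi^{-1}$ is concave, and the assumption on $\Phi$ gives
\begin{equation}\label{unb}
\limsup_{N\to\infty}\sqrt N\,\omega\big(1/\lceil N^\gamma\rceil\big)=\infty\,.
\end{equation}
Choose integers $2\le N_1<N_2<\cdots$ such that, with $M_s=\lceil N_s^\gamma\rceil$ and $c_s=b_s\omega(1/M_s)/(2\pi)$, one has $\sqrt{N_s}\,b_s^2c_s\to\infty$. Let
$$
\psi_s(x)=\sin(2\pi M_sx)\one_{[0,1]}(x)\,,\qquad h(x,y)=\sum_{s\ge1}c_s\psi_s(x)\psi_s(y)\,.
$$
For $x,x'\in[0,1]$, concavity gives
$$
|h(x,y)-h(x',y)|\le\sum_sb_s\,\omega(1/M_s)\min(1,M_s|x-x'|)\le\omega(|x-x'|)\,.
$$
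So $h\in\cK_\Phi$, and $h_1=h_2=0$ for $\mu=\nu=\lambda$.

We use the construction of Subsection \ref{Sconstr} with $\mu=\lambda$. The $s$-th component has $T=N_s$ and a single label $w$, with $p_w=1/(2N_s)$ and $\rho_{w,a}=\psi_s$ for $a<N_s$. Then \eqref{rare} holds, and $B_s(k)\le N_s^{-\gamma}\one_{k<N_s}$. By \eqref{coef}, the sequence $\beta_{2,\bf X}(k)$ is summable and bounded by $3k^{-\gamma}$. Let $\bf Y$ be an independent copy of $\bf X$, with its own marks.

Write $r_i^s=\iota_i^s\psi_s$ with $\iota_i^s\in\{0,1\}$. Let $\zeta_{s,n}=n^{-1}\sum_{i=1}^n(\iota_i^s-\E(\iota_i^s))$, and let $\zeta'_{s,n}$ be the same quantity for $\bf Y$. Since the $\psi_s$ are orthogonal, the conditional expectation of $U_{n,n}$ given all the marks is
$$
\bar U_n=\frac14\sum_{s\ge1}c_sb_s^2\,\zeta_{s,n}\zeta'_{s,n}\,,
$$
a sum of independent terms. By conditional independence, $n\,\E(U_{n,n}-\bar U_n)^2\le2\|h\|_\infty^2$.

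Take $n=N_s$, and note that $\E(\iota_i^s)\le1/4$. With probability at least $1/4$, we have $\xi^s_t=0$ for all $-n<t\le n$, and then $\zeta_{s,n}\le0$. With probability at least $1/24$, there is exactly one $t\in[1,n]$ with $\xi_t^s\ne0$, and it satisfies $t\le n/2$ and $\eta_t^s=1$; then $\zeta_{s,n}\ge1/4$. So each of the events $\{\zeta_{s,n}\zeta'_{s,n}\le0\}$ and $\{\zeta_{s,n}\zeta'_{s,n}\ge1/16\}$ has probability at least $24^{-2}$. Conditioning on the other terms of $\bar U_n$, we get
$$
\Pp\big(|\bar U_{N_s}|\ge c_sb_s^2/128\big)\ge24^{-2}\,.
$$
Hence $\sqrt n\,\bar U_n$ is not tight, and neither is $\sqrt n\,U_{n,n}$. \qed

\subsection{Proof of Corollary \ref{Cor}}

Suppose that $h_1\in\cA(\mu)$ and $h_2\in\cA(\nu)$. The first two terms on the right of \eqref{Hoef} are independent and covered by Theorem \ref{Tchar}, and the third is covered by Proposition \ref{Pdeg}. This gives \eqref{CLT}.

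Suppose now that $h\in\LL^2(\mu\otimes\nu)$ and $h_1\notin\cA(\mu)$. Take $\bf X$ as in Item 2 of Theorem \ref{Tchar} with $f=h_1$, take $\bf Y$ iid, and let $m=n$. Given $\bf X$, the variable $U_n-\theta-S_n(h_1)/n$ is an average of $n$ centered iid terms. Its second moment is at most $n^{-1}\int h^2\,d\mu\otimes\nu$. By \eqref{spread}, $\sqrt n\,|U_n-\theta|\to\infty$ in probability. The case of $h_2$ is symmetric. \qed

\subsection{Proof of Theorem \ref{Tker}}\label{Sker}

\emph{Item 1.} For $u_0>0$, let $\delta(L)=\sup_{0\le u\le u_0}(u-L\Phi(u))$. Since $u/\Phi(u)$ is non-increasing, $\delta(L)$ is at most the length of the interval $\{u\in(0,u_0]:u/\Phi(u)>L\}$. Thus
\begin{equation}\label{delta}
\sum_{L\ge1}\delta(L)\le\int_0^{u_0}\frac u{\Phi(u)}\,du<\infty\,.
\end{equation}

After dividing $h$ by a constant, we may assume that its sections satisfy $V_\Phi\le1$. Their increments are then at most $u_0=\Phi^{-1}(1)$. For $u\le u_0$ we have $u^2/\Phi(u)\le\int_0^{u_0}t\,dt/\Phi(t)$, so $h\in\cK_2$. By Jensen's inequality, $V_\Phi(h_1)\le1$. Let $\varphi$ be as in \eqref{control} for $g=h_1$, and set
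$$
g_L^+(x)=\sup_y\big(h_1(y)-L|\varphi(x)-\varphi(y)|\big)\,,\qquad g_L^-(x)=\inf_y\big(h_1(y)+L|\varphi(x)-\varphi(y)|\big)\,.
$$
These functions belong to $\Lip_L(\varphi)$, and by \eqref{control},
$$
h_1-\delta(L)\le g_L^-\le h_1\le g_L^+\le h_1+\delta(L)\,.
$$
By \eqref{delta}, $h_1\in\cA(\mu)$. Likewise $h_2\in\cA(\nu)$, and Corollary \ref{Cor} applies.

\medskip
\emph{Item 2.} Let $\omega=\Phi^{-1}$. It is enough to find $f\notin\cB(\lambda)$ which vanishes outside $(0,1)$ and satisfies $|f(x)-f(y)|\le\omega(|x-y|)$. Indeed, $V_\Phi(f)\le1$ for such a function, so $h(x,y)=f(x)-f(y)$ belongs to $\cK_\Phi$. Item 2 then follows from the $\beta$ version of \eqref{spread}, applied conditionally on $\bf Y$. We shall use a lacunary series.

By Fubini's theorem,
$$
\int_0^1\frac{\omega(r)^2}{r^2}\,dr=\int_0^{\omega(1)}2u\Big(\frac1{\Phi(u)}-1\Big)du=\infty\,,
$$
so that $\sum_{j\ge0}2^j\omega(2^{-j})^2=\infty$. Let $\tilde\omega\le\omega$ be the piecewise linear interpolation of $\omega$ at the points $2^{-j}$, $j\ge0$. Let $s_i$ be its slope on $[2^{-i-1},2^{-i}]$, and $s_{-1}=0$. By concavity, $c_i=2^{-i}(s_i-s_{i-1})\ge0$, and
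$$
\tilde\omega(r)=\sum_{i\ge0}c_i\min(1,2^ir)\quad\text{for }r\in[0,1]\,.
$$
In particular $2^{j/2}\omega(2^{-j})=\sum_i2^{-|i-j|/2}\,2^{i/2}c_i$. Convolution by a summable sequence preserves $\ell^2$, so $\sum_i2^ic_i^2=\infty$. The function
$$
f(x)=\frac1{2\pi}\sum_{i\ge0}c_i\sin(2\pi2^ix)\,\one_{[0,1]}(x)
$$
has the required modulus of continuity.

Suppose that $f\in\cB(\lambda)$. Then there are functions $g_j$, $j\in\Z$, of total variation at most $2^j$, such that $e_j=\lambda(|f-g_j|)$ satisfies $\sum_{j\in\Z}2^je_j<\infty$ (take $g_j=0$ for $j<0$). Integration by parts gives, for all $j\in\Z$,
$$
\hat f_i:=\frac{c_i}{4\pi}=\int_0^1f(x)\sin(2\pi2^ix)\,dx\le e_j+2^{j-i}\,.
$$
When $\hat f_i>0$, define $j=j(i)$ by $2^{j+1-i}\le\hat f_i<2^{j+2-i}$. Then $\hat f_i\le2e_j$ and $2^i\hat f_i^2\le2^{j+2}\hat f_i$. If $i_0$ is the least index with $j(i_0)=j$, then
$$
\sum_{i:\,j(i)=j}\hat f_i\le2^{j+3-i_0}\le4\hat f_{i_0}\le8e_j\,.
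$$
Hence $\sum_i2^i\hat f_i^2\le32\sum_j2^je_j<\infty$, a contradiction. \qed

\subsection{Proof of Proposition \ref{Psep}}

Let $w_i\ge0$ with $\sum_iw_i\le1$. Let $\varphi$ be the distribution function of the measure that gives, for each $i$, mass $w_i/(2N_i+1)$ to each of the $2N_i+1$ points of the subdivision of $J_i$. With $I_L=\{i:Lw_i\ge3N_i\}$, the functions $\sum_{i\in I_L}\one_{J_i\cap A}$ and $1-\sum_{i\in I_L}\one_{J_i\setminus A}$ belong to $\Lip_L(\varphi)$ and bracket $\one_A$. So
$$
e_{\one_A}(L,\varphi)\le\sum_{i\notin I_L}2^{-i}\,.
$$
If $\sum_i\sqrt{t_i}<\infty$, take $w_i=\sqrt{t_i}/\sum_l\sqrt{t_l}$; the sum over $L$ is then at most $3(\sum_i\sqrt{t_i})^2$. If $\sum_it_i<\infty$, let the weights depend on $L$: take $w_i=3N_i/L$ when $3(N_1+\dots+N_i)\le L$, and $w_i=0$ otherwise. The sum over $L$ is then at most $3\sum_i2^{-i}(N_1+\dots+N_i)=6\sum_it_i$.

Conversely, let $\varphi\in\cM$, and let $g^\pm\in\Lip_L(\varphi)$ bracket $\one_A$. Put $w_i=\varphi(2^{1-i})-\varphi(2^{-i})$. Group the intervals of $J_i$ into $N_i$ consecutive pairs. If $\varphi$ increases by $w$ across a pair, then $g^+\ge1-Lw$ and $g^-\le0$ a.e. on its second interval. Summing over the pairs,
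$$
\int_{J_i}(g^+-g^-)\,d\lambda\ge2^{-i-1}(1-Lw_i/N_i)_+\,.
$$
Since $\sum_{L\ge1}(1-Lx)_+\ge1/(2x)-1$ and $\sum_iw_i\le1$, the Cauchy-Schwarz inequality gives
$$
\sum_{L\ge1}e_{\one_A}(L,\varphi)\ge\frac14\sum_i\frac{t_i}{w_i}-\frac12\ge\frac14\Big(\sum_i\sqrt{t_i}\Big)^2-\frac12\,.
$$
This proves the necessity. \qed

\section{Other related results}

\subsection{A sharp projective criterion for bounded variables}

For a bounded, centered, stationary ergodic sequence, the condition $\sum_k\|\E(Z_k|\F_0)\|_1<\infty$ implies the central limit theorem. This goes back to Gordin; see \cite{HH} and \cite{DR}. Our arguments show that $\|\cdot\|_1$ can be replaced by $\|\cdot\|_p^p$ for any $p\in[1,2)$, and they give the exact limit of such improvements.

\begin{Proposition}\label{Pcrit}
Let $\Phi$ be a gauge satisfying \eqref{int}. Let $(Z_i)$ be bounded, centered, stationary and 2-ergodic, with
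\begin{equation}\label{orl}
\sum_{k\ge1}\E\,\Phi\big(|\E(Z_k|Z_i,i\le0)|\big)<\infty\,.
\end{equation}
Then $n^{-1}\Var(Z_1+\dots+Z_n)$ has a finite limit $\sigma^2$, and $(Z_1+\dots+Z_n)/\sqrt n$ converges in distribution to ${\mathcal N}(0,\sigma^2)$. If \eqref{int} fails, there is a bounded, centered, stationary ergodic sequence satisfying \eqref{orl} for which $|Z_1+\dots+Z_n|/\sqrt n\to\infty$ in probability.
\end{Proposition}

\begin{proof}
Apply Proposition \ref{Pproj} with $X_i=Z_i$, $W_k=\Phi(|\E(Z_k|\F_0)|)$, $a_k=\E(W_k)$ and $e_j=\delta(2^j)$, where $\delta$ is as in \eqref{delta} with $u_0>\|Z_0\|_\infty$. The sequence $(a_k)$ is non-increasing by Jensen's inequality. For the second statement, take $Z_i=f(X_i)-\lambda(f)$, with $f$ and $\bf X$ as in Item 2 of Subsection \ref{Sker}. Condition \eqref{orl} follows from \eqref{jensen} and Jensen's inequality.
\end{proof}

\subsection{Polynomial rates}\label{Spoly}

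A faster decay of the coefficients allows rougher kernels.

\begin{Proposition}
Let $\gamma>1$.
\begin{enumerate}
\item If $1\le p<2\gamma$, then \eqref{CLT} holds for every $h\in\cK_p$, provided that \eqref{H} holds and $\alpha_{1,\bf X}(k)+\alpha_{1,\bf Y}(k)=O(k^{-\gamma})$.
\item If $p>2\gamma$, there are $h\in\cK_p$ and two independent copies of a stationary ergodic sequence with $\beta_{2,\bf X}(k)=O(k^{-\gamma})$ such that $\sqrt n\,(U_{n,n}-\theta)$ is not tight.
\end{enumerate}
\end{Proposition}

\begin{proof}
For Item 1 we may assume that $p\ge2$. By \eqref{jensen}, $\|\E(g(X_k)|\F_0)-\mu(g)\|_p\le\alpha_{1,\bf X}(k)^{1/p}$ when $V_p(g)\le1$. Proposition \ref{Pcrit} therefore applies to both linear terms of \eqref{Hoef}, with $\Phi(u)=u^r$ and $\max(1,p/\gamma)<r<2$. The bounds \eqref{freeze} hold with $\alpha_1(k)^{2/p}=o(1/k)$ in place of $\alpha_1(k)$, so $\sqrt n\,\|R_n\|_2\to0$ as before. For Item 2, condition \eqref{unb} holds with $\omega(r)=r^{1/p}$, and the example of Subsection \ref{Sdeg} applies.
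\end{proof}

We do not treat the boundary case $p=2\gamma$ for $\gamma>1$.

\end{document}
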